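\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of the Uniform-PAC Bound for\\ Reinforcement Learning with Linear Function Approximation}
\author{Claude}
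\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of He, Zhou and Gu that their algorithm FLUTE is uniform-PAC for linear Markov decision processes, with sample complexity $\tilde O(d^3H^5/\epsilon^2)$. We give a short proof for the same algorithm and the same parameters, with the same four logarithmic factors. It consists of three lemmas and imports only Hoeffding's lemma and Ville's inequality. The suboptimality of an episode is charged to its conditional probabilities of visiting the levels of the algorithm, which treats all accuracies at once. The confidence bounds come from rounding one scalar sum to a grid, with no self-normalized inequality. The same proof saves a logarithmic factor when the confidence radius is made smaller.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) algorithm is uniform-PAC \citep{dann} if, on one event of high probability, it plays a bounded number of $\epsilon$-suboptimal episodes for every $\epsilon>0$. Unlike a regret bound or a PAC bound at a fixed accuracy, this forces the suboptimality to tend to zero. He, Zhou and Gu \citep{hzg} obtained the first such guarantee under linear function approximation. Their algorithm FLUTE sorts its samples into levels, each of which stays finite, and runs optimistic least-squares value iteration on each level.

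The proof in \citep{hzg} uses six lemmas of its own and five imported ones. Most of its length comes from two places.
\begin{itemize}[leftmargin=*]
\item The confidence bounds need an a priori bound on the regression weights, a covering-number estimate, a uniform self-normalized inequality, and an error decomposition relative to an arbitrary policy. The confidence radius then has to satisfy an inequality in which it appears on both sides.
\item The count of bad episodes needs, for each dyadic accuracy, a martingale along the random subsequence of bad episodes. This is followed by union bounds over accuracies and subsequence lengths, and by an implicit inequality for the count.
\end{itemize}
This leads to the following question:
\begin{center}
\emph{How much of this machinery does the uniform-PAC guarantee of FLUTE require?}
\end{center}
We show that little of it is needed. Our contributions are these.
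\begin{itemize}[leftmargin=*]
\item We bound each suboptimality gap by a weighted sum of the probabilities of visiting each level. A single determinant counts the visits to a level across all stages. The good event does not mention $\epsilon$, and the theorem follows by summing a geometric series.
\item We obtain the confidence bounds from one scalar inequality, made uniform by a grid that does not depend on the confidence radius. One backward induction then gives accuracy, optimism and boundedness of the weights together.
\end{itemize}
One detail of the statement needs correcting. For $\epsilon>1$ we write $\min\{\epsilon,1\}$ in place of $\epsilon$ inside the logarithm. This matters only when $\epsilon$ is nearly as large as the horizon, and Appendix~\ref{app:example} shows that the bound as printed in \citep{hzg} can fail there. That appendix plays no part in the proof.

\medskip\noindent\textbf{Notation.}
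We write $[n]=\{1,\dots,n\}$, $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$ and $\operatorname{clip}(y)=\max\{0,\min\{H,y\}\}$. Logarithms are natural, and $\tilde O(\cdot)$ suppresses logarithmic factors.

\section{Related Work}

\subsection{Linear bandits}
Sorting samples into levels by their uncertainty goes back to Auer \citep{auer} and Chu et al.\ \citep{chu}. Counting uncertain samples by a determinant is the elliptical potential argument \citep{dani,abbasi,ls}, which we apply to a product over stages. Confidence ellipsoids are usually derived from the self-normalized inequality of \citep{abbasi}. Covering the directions is a known alternative \citep[Chapter 20]{ls}. Russo and Van Roy \citep{russo} analyze least squares by discretizing a linear noise term offset by a quadratic term, and our scalar sum has that form.

\subsection{RL with linear function approximation}
The closest work is \citep{hzg}, and we know of no other proof of its theorem. The algorithm, the plan of combining finite levels with optimism, and the one-step comparison between levels in Lemma~\ref{lem:gap} all come from that paper. Covering the optimistic value functions and proving optimism by backward induction follow Jin et al.\ \citep{jin}. Wang et al.\ \citep{wang} cover both the regressor and the target for general function classes, and Vial et al.\ \citep{vial} round parameters inside their algorithm.

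For tabular problems, Dann et al.\ \citep{dann} compare visit counts of state-action pairs with visit probabilities. The second half of Lemma~\ref{lem:visits} is their argument, applied to levels. Discarding small terms from an expected sum of bonuses is related to the clipping of Simchowitz and Jamieson \citep{sj}. The individual tools are therefore standard, and our contribution is the shorter route through them.

Later work carries the level construction to other algorithms. Wu et al.\ \citep{wu} treat model-based RL with bounded eluder dimension, and Ke et al.\ \citep{ke} treat policy iteration under deterministic dynamics. Zhang et al.\ \citep{zhang} obtain an $\tilde O(d^3H^4/\epsilon^2)$ bound for a more elaborate algorithm, which adds action elimination, quantization and a certification test.

\section{Preliminaries}

An episodic Markov decision process (MDP) has a measurable state space $\cS$, a finite action set $\cA$, a horizon $H$, rewards $r_h:\cS\times\cA\to[0,1]$ and transition kernels $\PP_h$, for $h\in[H]$. Put $[\PP_hV](s,a)=\int V\,d\PP_h(\cdot|s,a)$. The optimal value functions take values in $[0,H]$ and satisfy
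\[
Q_h^*=r_h+\PP_hV_{h+1}^*,\qquad V_h^*=\max_aQ_h^*(\cdot,a),\qquad V_{H+1}^*=0 .
\]

\begin{assumption}[Linear MDP \citep{jin,hzg}]\label{ass:linear}
There are a known map $\phi:\cS\times\cA\to\RR^d$, unknown vectors $\mu_h$ and unknown $\RR^d$-valued measures $\theta_h$ with
\[
r_h(s,a)=\la\phi(s,a),\mu_h\ra,\qquad \PP_h(\cdot|s,a)=\la\phi(s,a),\theta_h(\cdot)\ra .
\]
Moreover $\|\phi(s,a)\|_2\le1$, $\|\mu_h\|_2\le\sqrt d$, and $\|\int f\,d\theta_h\|_2\le\sqrt d$ for all measurable $f:\cS\to[0,1]$.
\end{assumption}
The last condition is written as $\|\theta_h(\cS)\|_2\le\sqrt d$ in \citep{hzg}, whose proof uses it in the integral form above.

Episode $k$ starts from a state $s_1^k$, which may depend arbitrarily on the past. Let $\cF_k$ be the history up to and including $s_1^k$, let $\EE_k=\EE[\,\cdot\,|\cF_k]$, and write $\phi_h^k=\phi(s_h^k,a_h^k)$. The policy $\pi_k$ played in this episode has value and gap
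\[
V_1^{\pi_k}(s_1^k)=\EE_k\sum_{h=1}^Hr_h(s_h^k,a_h^k),\qquad \Delta_k=V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k).
\]
This allows $\pi_k$ to use memory within the episode, as FLUTE does through its current level.

\begin{definition}[\citep{dann}]
Let $N_\epsilon=|\{k\ge1:\Delta_k\ge\epsilon\}|$. An algorithm is \emph{uniform-PAC} with sample complexity $f$ if, with probability at least $1-\delta$, we have $N_\epsilon\le f(\epsilon,\delta)$ for all $\epsilon>0$.
\end{definition}

\section{Uniform-PAC Bounds for Linear MDPs}

\noindent\textbf{Details of FLUTE.}
Algorithm~\ref{alg} restates FLUTE with the regularization $\lambda=1$ prescribed in \citep{hzg}. Stage $h$ of episode $k$ is assigned a level $l_h^k\ge1$, and $\cC_{k,h}^l=\{j<k:l_h^j=l\}$ indexes the earlier samples at stage $h$ and level $l$. Starting from $V_{k,H+1}^l=0$, define for $h=H,\dots,1$ and $l\ge1$
\begin{equation}\label{eq:def}
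\begin{aligned}
\Sigma_{k,h}^l&=I+\sum_{j\in\cC_{k,h}^l}\phi_h^j(\phi_h^j)^\top,\\
w_{k,h}^l&=(\Sigma_{k,h}^l)^{-1}\sum_{j\in\cC_{k,h}^l}\phi_h^j\big(r_h(s_h^j,a_h^j)+V_{k,h+1}^l(s_{h+1}^j)\big),\\
Q_{k,h}^l(s,a)&=\min\Big\{H,\ \la w_{k,h}^l,\phi(s,a)\ra+\beta_l\|\phi(s,a)\|_{(\Sigma_{k,h}^l)^{-1}}\Big\},\\
V_{k,h}^l(s)&=\max_a\min_{1\le i\le l}Q_{k,h}^i(s,a).
\end{aligned}
\end{equation}
An empty minimum is read as $H$, so $V_{k,h}^0=H$ for $h\le H$, while $V_{k,H+1}^0=0$. Ties may be broken by any measurable rule.

\begin{algorithm}[ht]
\caption{FLUTE \citep{hzg}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Confidence radii $\beta_1,\beta_2,\dots$
\FOR{episode $k=1,2,\dots$}
\STATE Let $S_k=\max\{1,l_1^1,\dots,l_1^{k-1}\}$ and compute \eqref{eq:def} for $l\le S_k$
\STATE Observe $s_1^k$ and put $l_0^k=S_k+1$
\FOR{stage $h=1,\dots,H$}
\STATE Play an action $a_h^k$ that maximizes $\min_{1\le i<l_{h-1}^k}Q_{k,h}^i(s_h^k,a)$
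\STATE Let $l_h^k$ be the least $l<l_{h-1}^k$ with $\|\phi_h^k\|_{(\Sigma_{k,h}^l)^{-1}}>2^{-l}$, or $l_{h-1}^k$ if there is none\label{line:level}
\STATE Observe $r_h(s_h^k,a_h^k)$ and $s_{h+1}^k$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem of \citep{hzg}]\label{thm:main}
Let Assumption~\ref{ass:linear} hold, let $\delta\in(0,1)$, and run FLUTE with $\beta_l=CdHl\sqrt{\log(dlH/\delta)}$, where $C\ge13$ is an absolute constant. With probability at least $1-\delta$, for all $\epsilon>0$,
\[
N_\epsilon=O\bigg(\frac{d^3H^5\Lambda^4}{\epsilon^2}\bigg),\qquad\text{where }\Lambda=\log\frac{dH}{\delta\min\{\epsilon,1\}} .
\]
\end{theorem}

\begin{remark}
The statement in \citep{hzg} has $\log(dH/(\delta\epsilon))$ in place of $\Lambda$. The two are equal for $\epsilon\le1$. They agree up to a factor $1/c$ for $\epsilon\le H^{1-c}$, where $0<c\le1$. For $\epsilon>H$ we have $N_\epsilon=0$. At $\epsilon=H/2$ the printed form is false in general (Proposition~\ref{prop:example}).
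\end{remark}

\begin{remark}\label{rem:small}
With the smaller radius $\beta_l=7dH\sqrt{l\log(dH4^l/\delta)}$, the same proof gives $\Lambda^3$ in place of $\Lambda^4$.
\end{remark}

\section{Proof Outline}\label{sec:outline}

If $d=1$, then $\phi(s,a)\theta_1(\cS)=1$ forces $\phi$ to be constant, so every gap is zero. We therefore assume $d\ge2$. Put
\[
n_l=dH4^l\ge8,\qquad \iota_l=\log(n_l/\delta)\ge2 .
\]
Since $\iota_l\le3l\log(dlH/\delta)$ and $13\ge7\sqrt3$, the radii satisfy
\begin{equation}\label{eq:radius}
\beta_1\le\beta_2\le\cdots,\qquad \beta_l\ge7dH\sqrt{l\iota_l},\qquad g(l):=4\beta_l2^{-l}\to0 .
\end{equation}
The three lemmas below use no other property of the radii.

\medskip\noindent\textbf{Step 1: Each level is visited rarely}

Let $I_k^l$ be the indicator that episode $k$ \emph{visits} level $l$, meaning that $l_h^k=l$ for some $h\in[H]$. Let $p_k^l=\EE_kI_k^l$.

\begin{lemma}\label{lem:visits}
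For every $l$, we always have $\sum_{k\ge1}I_k^l\le8n_l\iota_l$. With probability at least $1-\delta/3$, we have $\sum_{k\ge1}p_k^l\le17n_l\iota_l$ for all $l$.
\end{lemma}

\noindent\textbf{Step 2: Each level is optimistic and accurate}

By Step 1, a level holds a bounded number of samples. One finite grid per level therefore serves for all episodes.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/3$, every episode $k$ satisfies
\begin{equation}\label{eq:conf}
Q_h^*\le Q_{k,h}^l\le r_h+\PP_hV_{k,h+1}^l+2\beta_l\|\phi\|_{(\Sigma_{k,h}^l)^{-1}}
\quad\text{on $\cS\times\cA$, for all $h\in[H]$ and $l\ge1$.}
\end{equation}
\end{lemma}

\noindent\textbf{Step 3: From levels to suboptimality gaps}

A stage spent at level $l$ costs at most $g(l)$. The gap is itself a conditional expectation, so no martingale remainder appears.

\begin{lemma}\label{lem:gap}
If episode $k$ satisfies \eqref{eq:conf}, then $\Delta_k\le\EE_k\sum_{h=1}^Hg(l_h^k)$.
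\end{lemma}

For a given $\epsilon$, the high levels cost at most $\epsilon/2$ per episode. By Step 1, the low levels have a bounded total cost over all episodes. Appendix~\ref{app:thm} carries out this sum, and Appendix~\ref{app:lemmas} proves the lemmas.

\section{Conclusion and Future Work}

The uniform-PAC guarantee of FLUTE follows from a determinant, a grid and a geometric series. One factor of $H$ in the bound arises because an episode that drops to a low level pays for that level at all its remaining stages. We leave open whether a small change to the algorithm can remove this factor while keeping the proof as short.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Work on the events of Lemmas~\ref{lem:visits} and~\ref{lem:conf}, which hold together with probability at least $1-\delta$. Since $\Delta_k\le H$, it suffices to treat $0<\epsilon\le H$. Let $L$ be the largest level with $Hg(L)>\epsilon/2$, that is, with
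\begin{equation}\label{eq:L}
2^L<8H\beta_L/\epsilon .
\end{equation}
It exists because $g(1)\ge1$ and $g(l)\to0$. On every trajectory,
\[
\sum_{h=1}^Hg(l_h^k)\le\frac\epsilon2+H\sum_{l\le L}g(l)I_k^l .
\]
Lemma~\ref{lem:gap} therefore gives $\Delta_k-\epsilon/2\le H\sum_{l\le L}g(l)p_k^l$. Sum this over the episodes with $\Delta_k\ge\epsilon$, and apply Lemma~\ref{lem:visits} and then \eqref{eq:L}:
\begin{equation}\label{eq:final}
\frac\epsilon2N_\epsilon\le68dH^2\sum_{l\le L}\beta_l\iota_l2^l\le136dH^2\beta_L\iota_L2^L\le\frac{1088\,dH^3\beta_L^2\iota_L}{\epsilon}.
\end{equation}
Using $\log y\le y$ in the definition of $\beta_L$, inequality \eqref{eq:L} gives $2^L\le8CL^{3/2}e^{3\Lambda}$. As $\Lambda\ge\log2$, it follows that $L=O(\Lambda)$. Hence $\iota_L=O(\Lambda)$ and $\beta_L^2=O(d^2H^2\Lambda^3)$, and \eqref{eq:final} is the theorem. For the smaller radius of Remark~\ref{rem:small} we again have $L=O(\Lambda)$, and now $\beta_L^2=O(d^2H^2\Lambda^2)$. \qed

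\section{Proof of Lemmas in Section~\ref{sec:outline}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:visits}}

Fix $l$ and let $\Phi_k=\prod_{h=1}^H\det\Sigma_{k,h}^l$. Then $\Phi_1=1$, and the formula for the determinant of a rank-one update gives
\[
\Phi_{k+1}=\Phi_k\prod_{h\in[H]:\,l_h^k=l}\Big(1+\|\phi_h^k\|^2_{(\Sigma_{k,h}^l)^{-1}}\Big).
\]
Levels never increase within an episode. A visit with $l_0^k=l$ thus has $l_1^k=l$, and all later episodes start above $l$. In every other visit the level drops to $l$ at some stage, and Line~\ref{line:level} makes the factor for that stage exceed $1+4^{-l}$.

Suppose that $m$ of the first $K$ episodes visit $l$. Then $\Sigma_{K+1,h}^l\preceq(1+m)I$, so
\[
(1+4^{-l})^{m-1}\le\Phi_{K+1}\le(1+m)^{dH}.
\]
Take logarithms, use $\log(1+4^{-l})\ge4^{-l}/2$, and bound the logarithm by its tangent at $4n_l$:
\[
m-1\le2n_l\log(1+m)\le\frac{1+m}2+2n_l\big(\log(4n_l)-1\big).
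\]
Thus $m\le4n_l\log(4n_l)\le8n_l\iota_l$, which is the first claim.

For the second claim, note that $\EE_ke^{p_k^l/2-I_k^l}\le e^{p_k^l/2}(1-p_k^l/2)\le1$. By Ville's inequality (Lemma~\ref{lem:ville}),
\[
\sum_kp_k^l\le2\sum_kI_k^l+2\iota_l\le17n_l\iota_l
\]
except with probability $e^{-\iota_l}\le\delta4^{-l}$. These probabilities sum to at most $\delta/3$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}

\textbf{A scalar inequality.}
Fix $h$ and $l$. Let $B_l$ be the cube of tuples $\omega=(z,x_1,A_1,\dots,x_l,A_l)$, where $z,x_i\in\RR^d$ and $A_i\in\RR^{d\times d}$ have all entries in $[-2,2]$. Its dimension is at most $3ld^2$. For $\omega\in B_l$ define
\begin{gather*}
V_\omega(s)=\operatorname{clip}\Big(\max_a\min_{i\le l}\beta_i\big(\la x_i,\phi(s,a)\ra+\|A_i\phi(s,a)\|_2\big)\Big),\\
\xi_j=\la z,\phi_h^j\ra,\qquad
\eta_j=\frac{V_\omega(s_{h+1}^j)-[\PP_hV_\omega](s_h^j,a_h^j)}{\beta_l},\qquad
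Y_j(\omega)=\xi_j\eta_j-\frac{\xi_j^2}4 .
\end{gather*}
We claim that, except with probability $e^{-\iota_l}=\delta/(dH4^l)$,
\begin{equation}\label{eq:scalar}
\sum_{j\in\cC_{k,h}^l}Y_j(\omega)\le\frac12\qquad\text{for all $k$ and all $\omega\in B_l$.}
\end{equation}

First fix $\omega$ and let $t=2\beta_l^2/H^2$. Condition on the history just before $s_{h+1}^j$ is drawn. Then $l_h^j$ and $\xi_j$ are known, while $\eta_j$ has mean zero and lies in an interval of length $H/\beta_l$. By Hoeffding's lemma (Lemma~\ref{lem:hoeffding}), $e^{tY_j}$ has conditional mean at most $1$. Apply Ville's inequality to the variables $tY_j\mathbf 1\{l_h^j=l\}$. It shows that the sum in \eqref{eq:scalar} is at most $1/4$ for all $k$, except with probability $e^{-t/4}\le e^{-24ld^2\iota_l}$.

On $B_l$ we have $|\xi_j|\le2\sqrt d$ and $|\eta_j|\le1$. If every entry of $\omega$ moves by at most $\rho$, then $\xi_j$ moves by at most $\sqrt d\rho$ and $V_\omega$ by at most $2d\beta_l\rho$. So $\eta_j$ moves by at most $4d\rho$, and $Y_j$ by at most $(\sqrt d+8d^{3/2}+d)\rho\le10d^2\rho$.

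Cut each axis of $B_l$ into $G=\lceil640d^2n_l\iota_l\rceil$ equal parts, and round $\omega$ to the center of its cell, so that $\rho=2/G$. By Lemma~\ref{lem:visits} the sum in \eqref{eq:scalar} has at most $8n_l\iota_l$ terms, so rounding changes it by at most $1/4$. Since $d\le n_l/4$ and $8\le n_l\le e^{\iota_l}$, we have $G\le41n_l^3\iota_l\le e^{6\iota_l}$. There are thus at most $e^{18ld^2\iota_l}$ centers, and a union bound over them proves the claim.

Summing over $h$ and $l$, we may assume from now on that \eqref{eq:scalar} holds for all $h$ and $l$, at a cost of at most $\delta/3$ in probability.

\medskip\noindent\textbf{Backward induction.}
Fix $k$. We prove \eqref{eq:conf} stage by stage, together with the statement
\begin{equation}\label{eq:ind}
\text{for every $l\ge1$:}\qquad V_{k,h}^l\ge V_h^*\quad\text{and}\quad V_{k,h}^l=V_\omega\text{ for some }\omega\in B_l .
\end{equation}
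At $h=H+1$, statement \eqref{eq:ind} holds with $\omega=0$. Assume it at $h+1$. Fix $l$, and write $\Sigma=\Sigma_{k,h}^l$ and $V_{k,h+1}^l=V_\omega$. The vector $v=\mu_h+\int V_\omega\,d\theta_h$ satisfies
\[
\la v,\phi\ra=r_h+\PP_hV_{k,h+1}^l\ge Q_h^*,\qquad \|v\|_2\le2H\sqrt d\le\beta_l/4 .
\]
By \eqref{eq:def}, the error $u=w_{k,h}^l-v$ obeys $\Sigma u=\beta_l\sum_j\eta_j\phi_h^j-v$, where $j$ runs over $\cC_{k,h}^l$.

The function $V_\omega$ does not depend on the component $z$ of $\omega$, so we are free to choose it. If $u\ne0$, take $z=u/\|u\|_\Sigma$. Then $\|z\|_2^2+\sum_j\xi_j^2=\|z\|_\Sigma^2=1$. In particular $\omega$ remains in $B_l$, and \eqref{eq:scalar} gives
\[
\|u\|_\Sigma=z^\top\Sigma u=\beta_l\sum_j\Big(Y_j(\omega)+\frac{\xi_j^2}4\Big)-\la z,v\ra\le\beta_l\Big(\frac12+\frac14+\frac14\Big)=\beta_l .
\]
This bound also holds when $u=0$. By Cauchy--Schwarz, $|\la u,\phi\ra|\le\beta_l\|\phi\|_{\Sigma^{-1}}$, so
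\[
\min\{H,\la v,\phi\ra\}\le Q_{k,h}^l\le\la v,\phi\ra+2\beta_l\|\phi\|_{\Sigma^{-1}} .
\]
As $Q_h^*\le H$, this proves \eqref{eq:conf} at stage $h$. We also obtain $\|w_{k,h}^l\|_2\le\|u\|_\Sigma+\|v\|_2\le2\beta_l$.

These conclusions hold for every $l$. Hence $V_{k,h}^l\ge V_h^*\ge0$, so clipping at zero does not alter $V_{k,h}^l$. It therefore equals $V_\omega$ with $x_i=w_{k,h}^i/\beta_i$ and $A_i=(\Sigma_{k,h}^i)^{-1/2}$, whose entries lie in $[-2,2]$. This is \eqref{eq:ind} at stage $h$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

The functions in \eqref{eq:conf} are determined before episode $k$ starts. We condition on $\cF_k$, treat them as fixed, and drop the index $k$. Let $U_h=V_h^{l_{h-1}-1}(s_h)$. Then $U_{H+1}=0$, and $U_1\ge V_1^*(s_1)$ by \eqref{eq:conf}. We claim that
\begin{equation}\label{eq:step}
U_h\le r_h(s_h,a_h)+[\PP_hV_{h+1}^{l_h-1}](s_h,a_h)+g(l_h).
\end{equation}
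If $l_h=1$, then $U_h\le H\le g(1)$ and the other terms are nonnegative. Otherwise let $i=l_h-1$, so that $1\le i<l_{h-1}$. The choice of $a_h$ gives $U_h\le Q_h^i(s_h,a_h)$, and Line~\ref{line:level} gives $\|\phi_h\|_{(\Sigma_h^i)^{-1}}\le2^{-i}$. Now \eqref{eq:step} follows from \eqref{eq:conf}, because $2\beta_i2^{-i}\le g(l_h)$.

The level $l_h$ is chosen before $s_{h+1}$ is drawn, so the middle term on the right of \eqref{eq:step} has the same expectation as $U_{h+1}$. Taking expectations and summing over $h$, we get
\[
V_1^*(s_1)\le U_1\le\EE_k\sum_{h=1}^Hr_h(s_h,a_h)+\EE_k\sum_{h=1}^Hg(l_h).
\]
The first term on the right is $V_1^{\pi_k}(s_1)$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Hoeffding's lemma \citep{hoeffding}]\label{lem:hoeffding}
If $X$ has mean zero and lies in an interval of length $b$, then $\EE e^{\lambda X}\le e^{\lambda^2b^2/8}$ for all $\lambda\in\RR$.
\end{lemma}

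\begin{lemma}[Ville's inequality \citep{ville}]\label{lem:ville}
Let $(\cF_k)_{k\ge1}$ be a filtration. Suppose that $X_k$ is $\cF_{k+1}$-measurable and $\EE[e^{X_k}|\cF_k]\le1$ for every $k$. Then for every $x>0$,
\[
\Pr\Big(\exists K:\ \sum_{k\le K}X_k>x\Big)\le e^{-x}.
\]
\end{lemma}

\section{The Logarithm at Very Large Gaps}\label{app:example}

This section explains the form of $\Lambda$ in Theorem~\ref{thm:main}. With $\log(dH/(\delta\epsilon))$ in its place, the theorem would give $N_{H/2}=O(d^3H^3\log^4(2d/\delta))$. The following example rules that out.

\begin{proposition}\label{prop:example}
Fix $C>0$ and $\delta\in(0,1)$. Let FLUTE use $\beta_l=CdHl\sqrt{\log(dlH/\delta)}$ and break ties toward the smallest action. For every sufficiently large $d$ there are a deterministic linear MDP and a sequence of initial states with $N_{H/2}=\Omega(d^4H^3)$.
\end{proposition}

\begin{proof}
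Let $M=d-1$ and $H=2\lceil2^{M-1}/M^2\rceil$. For large $d$ and all $i\in[M]$ we have $\beta_i\ge H$. Since $i2^{-i}\ge M2^{-M}$, we also have $\beta_i2^{-i}\ge C\sqrt{\log H}\ge4$.

Take $\cS=\cA=\{0,\dots,M\}$. In state $M$, action $a$ leads to state $a$. Each state $j<M$ is an absorbing \emph{trap}. A state-action pair leading to $j$ has as its feature the basis vector $e_j$. Its reward is $1$ if $j=M$ and $0$ otherwise. Assumption~\ref{ass:linear} holds with $\theta_h(\{j\})=e_j$ and $\mu_h=e_M$. The inequality in Line~\ref{line:level} holds for $e_j$ at level $i$ exactly when that stage and level contain fewer than $4^i-1$ samples of $e_j$.

First start $\sum_{i=1}^M(4^i-1)$ episodes in each trap. They fill the levels in increasing order, and leave exactly $4^i-1$ samples of each trap feature at every stage and every level $i\le M$. Start all later episodes in state $M$. Say that such an episode \emph{fails} if it chooses a trap at a stage $h\le H/2$. Its gap is then at least $H/2$. If they all fail we are done, so let $k^*$ be the first that does not. We claim that each of these episodes $k\le k^*$ has two properties.
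\begin{enumerate}[label=(\roman*)]
\item When it starts, level $i$ contains exactly $4^i-1$ samples of $e_j$ at every stage, for all $1\le i\le j<M$.
\item If $h\le H/2$, $s_h^k=M$ and $l_{h-1}^k\le M$, then $a_h^k<l_{h-1}^k$.
\end{enumerate}
Property (i) holds initially. Given (i), any pair $(s,a)$ with feature $e_j$ satisfies, for $1\le i\le j<M$,
\[
Q_{k,h}^i(s,a)=\min\big\{H,(1-4^{-i})V_{k,h+1}^i(j)+\beta_i2^{-i}\big\}\ge\min\big\{H,V_{k,h+1}^i(j)+2\big\}.
\]
By backward induction this is at least $\min\{H,2(H+1-h)\}$, which equals $H$ for $h\le H/2$. In the situation of (ii), the action $j=l_{h-1}^k-1$ is therefore a maximizer; when $j=0$ all actions tie. The tie-breaking rule gives (ii).

By (ii), a failing episode that chooses trap $j$ at stage $h$ has $l_{h-1}^k>j$. By (i), its level then stays above $j$ until the episode ends. So (i) holds for the next episode, and the claim follows.

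Now fix $1\le h<H/2$, and let $k\le k^*$ be the first episode with feature $e_M$ at stage $h+1$. By (ii) we have $l_h^k>M$, so at least $4^M-1$ earlier episodes had feature $e_M$ at stage $h$. Each of them chose a trap exactly at stage $h+1$. These sets of episodes are disjoint for different $h$. Since $2^M=\Theta(Hd^2)$, we conclude that
\[
N_{H/2}\ge(H/2-1)(4^M-1)=\Omega(d^4H^3). \qedhere
\]
\end{proof}

\end{document}
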